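\documentclass{ifacconf}

\usepackage{mathtools}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\OpSum}{\textsc{Sum}}
\newcommand{\OpOr}{\textsc{Or}}
\newcommand{\OpLong}{\textsc{LongSum}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Affine-coupled Distributed Optimization at the Optimal Last-Iterate Rate via Proximal Jacobian ADMM with Finite-Alphabet Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies convex resource allocation over directed graphs whose links carry finitely many bits. For a quantized Proximal Jacobian ADMM (PJ-ADMM), Du et al.\ (2026) bound the Lagrangian gap of the average of $K$ iterates by $C/K+\mathcal O(\Delta)$, where $\Delta$ is the level of an infinite-range quantizer. We combine PJ-ADMM with Halpern anchoring and a third-order predictive quantizer of initial level $\Delta$. We prove the bound $(C+\mathcal O(\Delta^2))/K$ for the last iterate, with the same constant $C$ and under the same parameter condition. The iterates converge to a saddle point, and their KKT residual is $\mathcal O(1/K)$, an order that linear-span methods cannot improve even with real-valued messages. The costs need only be closed, proper and convex. Messages belong to a finite alphabet that depends neither on the costs nor on the accuracy, so the rate persists on links that carry one bit per round. With restarts and the same alphabet, the gap and the constraint violation are $\mathcal O(1/K^2)$ for strongly convex costs, and convergence is linear under an error bound with unknown constant.
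\end{abstract}

\end{frontmatter}

\section{Introduction}

In economic dispatch, rate control and distributed model predictive control, agents with private costs must share common resources. The Alternating Direction Method of Multipliers (ADMM) suits such problems because it accepts nonsmooth costs and local constraints \citep{boyd2011}. Its Proximal Jacobian variant (PJ-ADMM) lets all agents update in parallel \citep{deng2017}.

The agents are coordinated through a common price, which a digital network can compute only approximately. We ask how much of the accuracy and speed of the best real-valued methods survives when the number of bits per iteration stays bounded.

\noindent\textbf{Existing Literature.}
Our starting point is the quantized distributed PJ-ADMM (QDPJ-ADMM) of \cite{du2026}, which computes the coupling residual with the quantized consensus protocol of \cite{rikos2022}. Their Theorem~1 states that
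\begin{equation}\label{eq:old}\small
\mathcal L\Big(\frac1K\sum_{k=1}^Kx^{[k]},\lambda^*\Big)-\mathcal L(x^*,\lambda^*)\le\frac CK+\mathcal O(\Delta),
\end{equation}
where $\mathcal L$ is the Lagrangian, $\Delta$ is the quantization level, and $C$ is half the squared weighted distance from the initial point to a saddle point $(x^*,\lambda^*)$. The last term does not decay, and the quantizer has infinite range. Feasibility and convergence of the iterates are left open in their Remark~1. Other related results fall into four groups:
\begin{itemize}
\item \textbf{Fixed quantizers.} Convergence to a neighborhood of the optimum is shown for consensus ADMM by \cite{rikos2023} and \cite{han2026}, and for single-bit allocation with smooth strongly convex costs by \cite{doost2026}.
\item \textbf{Shrinking quantizers.} Exact convergence is known for linearly convergent algorithms \citep{magnusson2020,michelusi2022}, and for coupled problems with smooth strongly convex costs \citep{duan2025}.
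\item \textbf{Compression without strong convexity.} \cite{doan2018} retain the $\mathcal O(\log K/\sqrt K)$ rate of subgradient methods. \cite{beznosikov2022} obtain an ergodic $\mathcal O(1/K)$ rate in expectation for Lipschitz monotone operators.
\item \textbf{Acceleration with real-valued messages.} The iteration of \cite{halpern1967} has residual $\mathcal O(1/K)$ \citep{lieder2021}, and gives ADMM a Karush--Kuhn--Tucker (KKT) residual of this order \citep{sun2024}. Classical ADMM can have residual $\Omega(1/\sqrt K)$ at both its last and its averaged iterate \citep{chen2026}. Inexact Halpern methods keep their rate under weighted summability conditions on the errors \citep{liang2024,yang2026}.
\end{itemize}
Summability conditions prescribe ever finer accuracy, and do not bound the number of bits needed to deliver it. Without a contraction, there is also no geometric schedule for the quantizer to follow. We know of no earlier finite-rate method for nonsmooth affine-coupled problems with an $\mathcal O(1/K)$ last-iterate KKT residual.

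\textbf{Main Contributions.}
We keep the two-layer structure, the form of the local subproblems and the parameter condition of \cite{du2026}. The outer layer is anchored (Algorithm~\ref{alg:outer}) and the inner layer is predictive (Algorithm~\ref{alg:inner}). Theorem~\ref{thm:main} improves \eqref{eq:old} in four respects: (i) the error floor disappears and the bound holds at the last iterate, (ii) the KKT residual and the constraint violation are $\mathcal O(1/K)$, (iii) the iterates converge, and (iv) the alphabet is finite. Corollary~\ref{cor:onebit} transfers these rates to one-bit links on static or time-varying digraphs. Theorem~\ref{thm:restart} gives $\mathcal O(1/K^2)$ and linear rates under stronger assumptions.

Anchoring, adaptive predictive coding \citep{jayant1974}, zooming \citep{brockett2000} and the absorption of relative errors in proximal methods \citep{solodov1999} are known tools. The new observation concerns the signal that determines the anchored price. Although it may grow like $k^2$, its \emph{third differences} are square summable, and they are controlled by the same term of a Lyapunov inequality that absorbs the quantization errors.

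\section{Notation and Preliminaries}\label{sec:notation}

\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. For $M\succ0$, $\langle a,c\rangle_M=a^\top Mc$, with norm $\|\cdot\|_M$ and distance $\dist_M$. The symbol $x_i^{[k]}$ refers to node $i$ at iteration $k$. The backward difference is $\delta a^{[k]}=a^{[k]}-a^{[k-1]}$, and $\delta^2,\delta^3$ are its iterates. In particular, $\delta(ka^{[k]})=ka^{[k]}-(k-1)a^{[k-1]}$.

\textbf{Graph Theory.}
The nodes form a digraph $\mathcal G=(\mathcal V,\mathcal E)$ with $N=|\mathcal V|\ge2$ and diameter $D$. They send messages along its edges in synchronous rounds.

\textbf{Quantization.}
As in \cite{du2026}, a vector $a\in\mathbb R^m$ is quantized at level $\Delta$ by the componentwise floor, so that $\|a-\Delta\lfloor a/\Delta\rfloor\|\le\sqrt m\Delta$. For an integer $L>26$, our alphabet is
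\begin{equation}\label{eq:alphabet}\small
\mathcal Q\coloneqq\{q\in\mathbb Z^m:\ \|q\|\le(L+1)\sqrt m\}.
\end{equation}
The unit cubes centered at its points lie in a ball of radius $(L+\frac32)\sqrt m$, whose volume is at most $(\sqrt{2\pi e}\,(L+\frac32))^m$. Hence $|\mathcal Q|\le(5L)^m$. All communication consists of \emph{calls} to two operations.
\begin{itemize}
\item \OpOr: each node submits one bit and all nodes learn the disjunction. Flooding does this in $D$ one-bit rounds.
\item \OpSum: each node submits $q_i\in\mathcal Q$ and all nodes learn $\sum_iq_i$.
\end{itemize}
\OpSum{} needs no coordinator. The protocol of \citet[Theorem~1]{rikos2022}, in the form of \citet[Algorithm~2 and Lemma~1]{du2026}, stops almost surely and returns the average of integer inputs to within $1$ in each coordinate. The integers it exchanges stay within the range of the inputs. Running it on $3Nq_i$ and rounding to the nearest multiple of $3$ gives $3\sum_iq_i$ exactly. Appendix~\ref{app:onebit} gives deterministic implementations.

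Arbitrary vectors $q_i\in\mathbb Z^m$ can be added one signed binary digit at a time, with an \OpOr{} to check whether any digits remain. This procedure, \OpLong, uses $J$ calls to \OpSum{} and $J+1$ calls to \OpOr, where $J=\lceil\log_2(1+\max_i\|q_i\|_\infty)\rceil$.

\section{Problem Formulation and Centralized PJ-ADMM}

\subsection{Resource Allocation Optimization}
The nodes wish to solve
\begin{equation}\label{eq:problem}\small
\min_x\ f(x)\coloneqq\sum_{i=1}^Nf_i(x_i)\quad\mathrm{s.t.}\quad Ax\coloneqq\sum_{i=1}^NA_ix_i=b.
\end{equation}
Node $i$ knows $f_i$, $A_i\in\mathbb R^{m\times n_i}$ and a share $b_i$ of $b=\sum_ib_i$, for instance $b_i=b/N$. The Lagrangian is $\mathcal L(x,\lambda)=f(x)+\lambda^\top(Ax-b)$. For $z=(x,\lambda)$, the KKT operator is
\begin{equation*}\small
F(z)\coloneqq(\partial f(x)+A^\top\lambda)\times\{b-Ax\}.
\end{equation*}
If $f$ is closed, proper and convex, then $F$ is monotone with closed graph. Its zeros form the closed convex set $Z^*$ of saddle points of $\mathcal L$.

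\subsection{Centralized PJ-ADMM}
Fix $\rho>0$, $0<\gamma<2$ and symmetric proximal matrices $P_i$, and let $S_i\coloneqq P_i+\rho A_i^\top A_i$. One step of PJ-ADMM \citep{deng2017} is the map $\mathcal T:(y,\omega)\mapsto(x,\omega^+)$ given by
\begin{equation}\label{eq:pj}\small
\left\{\begin{aligned}
\lambda&=\omega+\rho(Ay-b),\\
x_i&=\mathop{\arg\min}_{\chi}\ f_i(\chi)+\lambda^\top A_i\chi+\tfrac12\|\chi-y_i\|_{S_i}^2,\\
\omega^+&=\omega+\gamma\rho(Ax-b).
\end{aligned}\right.
\end{equation}
\cite{du2026} require $P_i\succ\rho(\frac N{2-\gamma}-1)\|A_i\|^2I$. This gives $S_i\succ\frac{\rho N}{2-\gamma}A_i^\top A_i$, so there is $\sigma\in(0,1)$ with
\begin{equation}\label{eq:cond}\small
S_i\succ0,\qquad\rho NA_i^\top A_i\preceq\sigma^2(2-\gamma)S_i,\qquad\forall i\in\mathcal V.
\end{equation}
We use only \eqref{eq:cond}. Let $S=\mathrm{diag}(S_1,\dots,S_N)$ and $H=\mathrm{diag}(S,\frac1{\gamma\rho}I)$. The KKT residual is
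\begin{equation}\label{eq:res}\small
\mathcal R(z)\coloneqq\inf_{g\in F(z)}\|g\|_{H^{-1}}\ \ge\ \sqrt{\gamma\rho}\,\|Ax-b\|.
\end{equation}

\section{Anchored Proximal Jacobian ADMM with Finite-Alphabet Communication}

We work under two assumptions.

\begin{assumption}\label{ass:1}
The digraph $\mathcal G$ is strongly connected. All nodes know $N$, $D$, $\rho$, $\gamma$, $\sigma$, an initial level $\Delta>0$ and an initial multiplier $\lambda^{[0]}$.
\end{assumption}

\begin{assumption}\label{ass:2}
Each $f_i:\mathbb R^{n_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper and convex, and $Z^*\ne\emptyset$.
\end{assumption}

A saddle point is also presupposed in \eqref{eq:old}. The margin $\sigma$ is a design parameter, which each node can enforce through its own $P_i$. Since infinite values are allowed, Assumption~\ref{ass:2} covers local constraints and, through slack variables, coupled inequalities. The nodes need no bound on the solution or on the subgradients.

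\subsection{Algorithm Development}

Define the local signals
\begin{equation}\label{eq:signal}\small
\begin{split}
\phi_i^{[k]}&\coloneqq N(A_ix_i^{[k]}-b_i),\qquad k\ge0,\\
s_i^{[k]}&\coloneqq\phi_i^{[0]}+(k-1)\phi_i^{[k-1]}+\gamma\sum_{l=1}^{k-1}l\phi_i^{[l]},\qquad k\ge1.
\end{split}
\end{equation}
The network average of $\phi_i^{[k]}$ is $d^{[k]}\coloneqq Ax^{[k]}-b$.

Each iteration of Algorithm~\ref{alg:outer} estimates the average of the $s_i^{[k]}$, turns it into a price, and solves the local subproblems. To interpret it, let $z^{[k]}=(x^{[k]},\lambda^{[k]})$ and $w^{[k]}=(y^{[k]},\lambda^{[0]}+\frac{\gamma\rho}k\sum_{l<k}ld^{[l]})$. With exact averages we would have $w^{[k+1]}=\frac1{k+1}z^{[0]}+\frac k{k+1}\mathcal T(w^{[k]})$, which is Halpern's iteration for \eqref{eq:pj} with anchor $z^{[0]}$. The running sum in \eqref{eq:signal} is kept locally and without rounding, so quantization errors do not accumulate in the multiplier.

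Algorithm~\ref{alg:inner} extrapolates $s_i^{[k]}$ from its last three quantized values and transmits only the correction. The common level is halved at each iteration, and is then doubled until all corrections fit the alphabet. Thus $q_i\in\mathcal Q$ in Step~3.

\begin{algorithm}[ht]
\small
\caption{AQPJ-ADMM: Anchored Quantized Proximal Jacobian ADMM}
\textbf{Input.} The data of Assumption~\ref{ass:1}; $f_i,A_i,b_i,P_i$ at node $i$.\\
\textbf{Initialization.} Node $i$ picks any $x_i^{[0]}\in\mathbb R^{n_i}$.\\
\textbf{Iteration.} For $k=1,2,\dots$, node $i$ performs:
\begin{enumerate}
\item[1.] Coordination: pass $s_i^{[k]}$ to Algorithm~\ref{alg:inner} and obtain $\hat s^{[k]}$.
\item[2.] Price and center update:
\begin{equation*}
\lambda^{[k]}=\lambda^{[0]}+\frac\rho k\hat s^{[k]},\qquad y_i^{[k]}=\frac{x_i^{[0]}+(k-1)x_i^{[k-1]}}k.
\end{equation*}
\item[3.] Local optimization:
\begin{equation}\label{eq:local}
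x_i^{[k]}=\mathop{\arg\min}_{\chi}\ f_i(\chi)+(\lambda^{[k]})^\top A_i\chi+\tfrac12\|\chi-y_i^{[k]}\|_{S_i}^2.
\end{equation}
\end{enumerate}
\textbf{Output.} The current pair $(x_i^{[k]},\lambda^{[k]})$.
\label{alg:outer}
\end{algorithm}

\begin{algorithm}[ht]
\small
\caption{PQA: Predictive Quantized Averaging}
\textbf{Input.} $s_i^{[k]}$, $\Delta$, $L$.\\
\textbf{Initialization} ($k=1$). Node $i$ sets $\Delta_1=\Delta$, $q_i=\lfloor s_i^{[1]}/\Delta\rfloor$ and
\begin{align*}
\hat s_i^{[1]}&=\Delta q_i,&\hat s^{[1]}&=\tfrac\Delta N\,\text{\OpLong}(q_i),\\
\hat s_i^{[0]}&=0,&\hat s^{[0]}&=0,\\
\hat s_i^{[-1]}&=(\gamma-1)\hat s_i^{[1]},&\hat s^{[-1]}&=(\gamma-1)\hat s^{[1]}.
\end{align*}
\textbf{Iteration} ($k\ge2$). Node $i$ performs:
\begin{enumerate}
\item[1.] Prediction:
\begin{align*}
p_i&=3\hat s_i^{[k-1]}-3\hat s_i^{[k-2]}+\hat s_i^{[k-3]},\\
p&=3\hat s^{[k-1]}-3\hat s^{[k-2]}+\hat s^{[k-3]}.
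\end{align*}
\item[2.] Zoom: set $\Delta_k=\Delta_{k-1}/2$. While an \OpOr{} reports that $\|s_i^{[k]}-p_i\|>L\sqrt m\Delta_k$ at some node, double $\Delta_k$.
\item[3.] Correction: set $q_i=\lfloor(s_i^{[k]}-p_i)/\Delta_k\rfloor$ and
\begin{equation*}
\hat s_i^{[k]}=p_i+\Delta_kq_i,\qquad\hat s^{[k]}=p+\tfrac{\Delta_k}N\,\text{\OpSum}(q_i).
\end{equation*}
\end{enumerate}
\textbf{Output.} $\hat s^{[k]}$, which is the same at all nodes.
\label{alg:inner}
\end{algorithm}

\subsection{Convergence Analysis}

We begin with a lemma that bounds the error of Algorithm~\ref{alg:inner} by the third differences of its input. The main theorem follows it. Set $s_i^{[0]}=0$, $s_i^{[-1]}=(\gamma-1)s_i^{[1]}$, and
\begin{equation*}\small
e^{[k]}\coloneqq\hat s^{[k]}-\frac1N\sum_{i=1}^Ns_i^{[k]},\qquad a_k\coloneqq\max_{i\in\mathcal V}\|\delta^3s_i^{[k]}\|.
\end{equation*}

\begin{lemma}\label{lem:coder}
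Algorithm~\ref{alg:inner} satisfies $e^{[0]}=0$ and $\|e^{[k]}\|\le\sqrt m\Delta_k$ for $k\ge1$. For every $K\ge1$,
\begin{equation}\label{eq:coder}\small
m\sum_{k=1}^K\Delta_k^2\le\frac43m\Delta^2+\frac{16}{3(L-26)^2}\sum_{k=2}^Ka_k^2.
\end{equation}
\end{lemma}
\textit{Proof.} See Appendix~\ref{app:coder}.\hfill$\blacksquare$

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1} and~\ref{ass:2} and condition \eqref{eq:cond} hold, and run Algorithm~\ref{alg:outer} with
\begin{equation}\label{eq:L}\small
L=26+\big\lceil27\sqrt N/(1-\sigma)\big\rceil.
\end{equation}
For any $z^*=(x^*,\lambda^*)\in Z^*$, define
\begin{equation}\label{eq:CE}\small
C\coloneqq\frac12\|z^{[0]}-z^*\|_H^2,\qquad E\coloneqq\frac{3\rho m\Delta^2}{(2-\gamma)(1-\sigma)}.
\end{equation}
\begin{enumerate}[(i)]
\item For every $K\ge1$,
\begin{align}
0\le\mathcal L(x^{[K]},\lambda^*)-\mathcal L(x^*,\lambda^*)&\le\frac{C+E}K,\label{eq:gap}\\
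\mathcal R(z^{[K]})&\le\frac{\sqrt{8(C+E)}}K.\label{eq:kkt}
\end{align}
\item The iterates $z^{[K]}$ converge to the point of $Z^*$ nearest to $z^{[0]}$ in $\|\cdot\|_H$, whatever the value of $\Delta$.
\item The first $K$ iterations use at most $K+\Gamma$ calls to \OpSum{} and $2K+\Gamma$ calls to \OpOr. Here $\Gamma\coloneqq J+\frac12\log_2(1+C/E)$, and $J$ is the number of digits in the initial \OpLong.
\end{enumerate}
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:main}.\hfill$\blacksquare$

The constant $C$ is that of \eqref{eq:old}, with the initial point indexed by $0$. By \eqref{eq:res} and \eqref{eq:kkt}, the constraint violation is $\mathcal O(1/K)$. So is the objective error, because \eqref{eq:gap} gives $|f(x^{[K]})-f(x^*)|\le(C+E)/K+\|\lambda^*\|\|d^{[K]}\|$. A symbol of $\mathcal Q$ takes $\log_2(\sqrt N/(1-\sigma))+\mathcal O(1)$ bits per coordinate, so the rates also hold when time is measured in transmitted bits.

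\begin{corollary}\label{cor:onebit}
In the setting of Theorem~\ref{thm:main}, let each link carry one bit per round, and put $B=\lceil\log_2(2N(L+1)\sqrt m+1)\rceil$. Consider either of the following networks.
\begin{enumerate}[(a)]
\item The digraph is static, and shortest-path trees to and from one node have been fixed. Put $\theta=2mB+4D$.
\item The digraph varies with time, the nodes are labeled $1,\dots,N$, and any $D$ consecutive rounds contain a time-respecting path from each node to every other. Put $\theta=(NmB+2)D$.
\end{enumerate}
Then Algorithm~\ref{alg:outer} has a deterministic implementation whose latest iterate $z=(x,\lambda)$ after $T\ge2\theta(\Gamma+1)$ rounds satisfies
\begin{equation*}\small
\begin{split}
\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)&\le2\theta(C+E)/T,\\
\mathcal R(z)&\le2\theta\sqrt{8(C+E)}/T.
\end{split}
\end{equation*}
\end{corollary}
\textit{Proof.} See Appendix~\ref{app:onebit}.\hfill$\blacksquare$

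\begin{remark}
Halving $\Delta$ divides $E$ by four and raises $\Gamma$ by at most two. The term $E$ can even be removed whenever the exact step \eqref{eq:pj} from $z^{[0]}$ moves the primal variable. To do so, repeat iteration~$1$ with $\Delta$ halved until an \OpOr{} reports that $(1-\sigma)\|x_i^{[1]}-x_i^{[0]}\|_{S_i}^2\ge4E$ at some node. This stops because \eqref{eq:local} is continuous in the price. Inequality \eqref{eq:master} then gives \eqref{eq:gap} and \eqref{eq:kkt} with right-hand sides $C/K$ and $\sqrt{8C}/K$.
\end{remark}

With real-valued messages, faster rates come from growing penalties \citep{trandinh2018} or from restarts \citep{lu2024}. Both are compatible with our alphabet. An \emph{epoch} $j=0,1,\dots$ is a run of Algorithm~\ref{alg:outer} from an anchor $z_{(j)}=(x_{(j)},\lambda_{(j)})$ with initial level $\Delta_{(j)}$, where $z_{(0)}$ is the initial point. Superscripts count iterations within the epoch.

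\textbf{Rule A} has a parameter $\mu\in(0,1]$. Epoch $j$ uses $2^j\rho$, $2^jP_i$ and $\Delta_{(j)}=4^{-j}\Delta$, and lasts $K_j=\lceil2^{j+2}/\mu\rceil$ iterations. Then $x_{(j+1)}=x^{[K_j]}$, and one \OpLong{} gives
\begin{equation}\label{eq:ruleA}\small
\lambda_{(j+1)}=\lambda_{(j)}+\frac{2^j\gamma\rho\Delta_{(j)}}N\sum_{i=1}^N\big\lfloor K_j\phi_i^{[K_j]}/\Delta_{(j)}\big\rfloor.
\end{equation}

\textbf{Rule B} has no parameter. Epoch $j$ uses $\rho$, $P_i$ and $\Delta_{(j)}=2^{-j}\Delta$. Put $\epsilon_j=\sqrt{\gamma\rho m}\,\Delta_{(j)}$. The epoch ends, with $z_{(j+1)}=z^{[k]}$, at the first $k\in\{1,2,4,\dots\}$ for which
\begin{equation}\label{eq:ruleB}\small
\begin{gathered}
\Delta_k\le k\Delta_{(j)},\qquad\Big\|\sum_{i=1}^N\big\lfloor\phi_i^{[k]}/\Delta_{(j)}\big\rfloor\Big\|\le2N\sqrt m,\\
\sum_{i=1}^N\big\lfloor N\|y_i^{[k]}-x_i^{[k]}\|_{S_i}^2/\epsilon_j^2\big\rfloor\le N.
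\end{gathered}
\end{equation}
Appendix~\ref{app:restart} specifies how these sums are transmitted.

\begin{theorem}\label{thm:restart}
Let the hypotheses of Theorem~\ref{thm:main} hold, and let $S$, $C$ and $E$ refer to epoch~$0$.
\begin{enumerate}[(i)]
\item Suppose that $f-\frac\mu2\|\cdot\|_S^2$ is convex, and put $r=\sqrt{2C}+4\sqrt E$. After a total of $K\ge K_0$ iterations under Rule~A, the latest primal anchor $x$ satisfies
\begin{equation*}\small
\begin{split}
\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)&\le50r^2/(\mu K^2),\\
\sqrt{\gamma\rho}\,\|Ax-b\|&\le200r/(\mu K^2).
\end{split}
\end{equation*}
The number of calls is at most $3K+\mathcal O(\log^2K)$ as $K\to\infty$.
\item Under Rule~B the anchors are bounded. For $0<\epsilon\le\epsilon_0$, an anchor with $\mathcal R\le\epsilon$ is reached within $c(\sqrt C+\epsilon_0)/\epsilon$ iterations and calls, apart from the first \OpLong. If, in addition,
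\begin{equation}\label{eq:eb}\small
\dist_H(z,Z^*)\le\kappa\,\mathcal R(z)
\end{equation}
holds at the anchors, then
\begin{equation*}\small
c\big(\sqrt C/\epsilon_0+(1+\kappa)\log(2\epsilon_0/\epsilon)\big)
\end{equation*}
iterations and calls suffice. Here $c$ depends only on $N$, $m$, $\gamma$ and $\sigma$.
\end{enumerate}
\end{theorem}
\textit{Proof.} See Appendix~\ref{app:restart}.\hfill$\blacksquare$

\begin{remark}
If all $f_i$ are piecewise linear-quadratic, then $F^{-1}$ is polyhedral and hence locally upper Lipschitz at $0$ \citep{robinson1981}. So \eqref{eq:eb} holds on every bounded set, for some $\kappa$. Rule~B therefore solves linear programs, convex quadratic programs and the least-squares test problem of \cite{du2026} with $\mathcal O(\log(1/\epsilon))$ bits per link, without strong convexity or knowledge of $\kappa$.
\end{remark}

\section{Analytical Examples}\label{sec:examples}

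The first example shows that QDPJ-ADMM has to be modified to obtain Theorem~\ref{thm:main}. The second shows that the order of \eqref{eq:kkt} is optimal for linear-span methods.

\textbf{Error floor of QDPJ-ADMM.}
Take $N=2$, $m=n_i=1$, $A_i=1$, $b=0$ and $f_i(x_i)=\frac12(x_i-\Delta/4)^2$, so that $x^*=0$ and $\lambda^*=\Delta/4$. Start QDPJ-ADMM at $x_i=\Delta/4$ with zero multiplier and zero residual estimate. The local steps do not move, and both nodes quantize $2x_i=\Delta/2$ to $0$. The iterates therefore stay fixed, with violation $\Delta/2$ and Lagrangian gap $\Delta^2/16$.

\textbf{Optimality of the order.}
We use the classical chain construction \citep{nemirovsky1992,ouyang2021}; see also \cite{chen2026}. Let $m=K+1$ and $f=0$. Let $A\in\mathbb R^{m\times m}$ have $1$ on the diagonal, $-1$ on the subdiagonal and $0$ elsewhere, and let $b$ be the first unit vector. Give the odd columns to node~$1$ and the even columns to node~$2$. Take $\rho=\gamma=1$ and $S_i=8I$, so that \eqref{eq:cond} holds with $\sigma^2=1/2$. Then $z^*=(\mathbf 1,0)$, and $z^{[0]}=0$ gives $C=4m$.

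Consider any method, with real-valued messages, in which $\lambda^{[k]}$ lies in the span of $b$ and the $A_ix_i^{[l]}$ with $l<k$, and $x_i^{[k]}$ lies in the span of the $A_i^\top\lambda^{[l]}$ with $l\le k$. This includes \eqref{eq:pj} with any momentum, anchoring or averaging. By induction, $\lambda^{[k]}$ and $x^{[k]}$ vanish beyond coordinate $k$. Hence $\mathbf 1^\top(Ax^{[K]}-b)=-1$, and
\begin{equation*}\small
\mathcal R(z^{[K]})\ge\frac1{\sqrt m}=\frac{\sqrt C}{2(K+1)}.
\end{equation*}
For $E\le C$, this matches \eqref{eq:kkt} up to an absolute constant.

\section{Conclusion}

Anchoring and third-order prediction remove the error floor of quantized PJ-ADMM. With a fixed finite alphabet, the last iterate converges to a saddle point, its KKT residual is $\mathcal O(1/K)$, and restarts give faster rates under strong convexity or an error bound. Our optimality claim concerns iterations of linear-span methods. It is not a lower bound on the bits used by arbitrary protocols, and in small dimension cutting-plane protocols can use fewer \citep{tsitsiklis1987}. The best dependence on $N$ and $D$, inexact local solvers and unreliable links are not treated here.

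\appendix
\section{Proof of Lemma \ref{lem:coder}}\label{app:coder}

Put $\Delta_{-1}=\Delta_0=\Delta$ and $e_i^{[k]}=\hat s_i^{[k]}-s_i^{[k]}$. The quantizer bound and $|\gamma-1|<1$ give $\|e_i^{[k]}\|\le\sqrt m\Delta_k$ for all $k\ge-1$, and $e_i^{[0]}=0$. By linearity and induction, $\hat s^{[k]}$ is the average of the $\hat s_i^{[k]}$. This proves the claims on $e^{[k]}$.

For $k\ge2$,
\begin{equation*}\small
s_i^{[k]}-p_i=\delta^3s_i^{[k]}-3e_i^{[k-1]}+3e_i^{[k-2]}-e_i^{[k-3]}.
\end{equation*}
If Step~2 performs no doubling, then $\Delta_k=\Delta_{k-1}/2$. Otherwise $\Delta_{k-1}\le\Delta_k$. As the level at most halves in one iteration, also $\Delta_{k-2}\le2\Delta_k$ and $\Delta_{k-3}\le4\Delta_k$. In this case the level $\Delta_k/2$ was rejected, so
\begin{equation*}\small
\tfrac12L\sqrt m\Delta_k<a_k+(3+6+4)\sqrt m\Delta_k,
\end{equation*}
that is, $\sqrt m\Delta_k<2a_k/(L-26)$. In both cases,
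\begin{equation*}\small
m\Delta_k^2\le\frac14m\Delta_{k-1}^2+\frac{4a_k^2}{(L-26)^2}.
\end{equation*}
Sum over $k=2,\dots,K$, add $m\Delta_1^2$ to both sides and rearrange to obtain \eqref{eq:coder}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Condition \eqref{eq:cond} and $\|Au\|^2\le N\sum_i\|A_iu_i\|^2$ give, for all $u$ and $i$,
\begin{equation}\label{eq:Abound}\small
\begin{split}
\rho\|Au\|^2&\le\sigma^2(2-\gamma)\|u\|_S^2,\\
\rho\|NA_iu_i\|^2&\le N(2-\gamma)\|u\|_S^2.
\end{split}
\end{equation}
We also use the following identity, which is checked by expanding both sides:
\begin{equation}\label{eq:identity}\small
\begin{split}
&\langle ka-(k-1)a',\,kc-(k-1)c'\rangle\\
&=k\langle a,c\rangle-(k-1)\langle a',c'\rangle+k(k-1)\langle a-a',c-c'\rangle.
\end{split}
\end{equation}

\textbf{Step 1: auxiliary sequences.}
Let $\xi^{[0]}=x^{[0]}$ and $u^{[0]}=0$. For $k\ge1$, let $\xi^{[k]}=\delta(kx^{[k]})$ and $u^{[k]}=\delta\xi^{[k]}$. For $k\ge0$, let
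\begin{equation*}\small
t^{[k]}=A\xi^{[k]}-b,\qquad\nu^{[k]}=\lambda^{[0]}+\gamma\rho kd^{[k]},
\end{equation*}
and $\zeta^{[k]}=(\xi^{[k]},\nu^{[k]})$. Then $\zeta^{[0]}=z^{[0]}$ and, for $k\ge1$,
\begin{equation}\label{eq:t}\small
t^{[k]}=\delta(kd^{[k]}),\quad\delta\nu^{[k]}=\gamma\rho t^{[k]},\quad\delta t^{[k]}=Au^{[k]}.
\end{equation}
Put $v^{[k]}=S(y^{[k]}-x^{[k]})$ and $g^{[k]}=(v^{[k]},-d^{[k]})$ for $k\ge1$. The optimality condition of \eqref{eq:local} and the equality $k(y^{[k]}-x^{[k]})=x^{[0]}-\xi^{[k]}$ give
\begin{equation}\label{eq:g}\small
g^{[k]}\in F(z^{[k]}),\qquad kg^{[k]}=H(z^{[0]}-\zeta^{[k]}).
\end{equation}
With $g^{[0]}\coloneqq0$, it follows that $\delta(kg^{[k]})=-(Su^{[k]},t^{[k]})$ for $k\ge1$.

Let $\tau_i^{[k]}=N(A_i\xi_i^{[k]}-b_i)$, so that $\tau_i^{[0]}=\phi_i^{[0]}$ and $\tau_i^{[k]}=\delta(k\phi_i^{[k]})$ for $k\ge1$. Differencing \eqref{eq:signal}, and using $s_i^{[0]}=0$ and $\delta s_i^{[0]}=(1-\gamma)\phi_i^{[0]}$ when $k=1$, we find
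\begin{align}
\delta s_i^{[k]}&=\tau_i^{[k-1]}+\gamma(k-1)\phi_i^{[k-1]},&&k\ge1,\label{eq:d1}\\
\delta^2s_i^{[k]}&=NA_iu_i^{[k-1]}+\gamma\tau_i^{[k-1]},&&k\ge1,\notag\\
\delta^3s_i^{[k]}&=NA_i\big((1+\gamma)u_i^{[k-1]}-u_i^{[k-2]}\big),&&k\ge2.\label{eq:d3}
\end{align}
Since $k\lambda^{[k]}=k\lambda^{[0]}+\rho\hat s^{[k]}$ for $k\ge0$, averaging \eqref{eq:d1} over the nodes yields
\begin{equation}\label{eq:dlambda}\small
\delta(k\lambda^{[k]})=\nu^{[k-1]}+\rho t^{[k-1]}+\rho\,\delta e^{[k]},\qquad k\ge1.
\end{equation}

\textbf{Step 2: a Lyapunov inequality.}
Define
\begin{equation*}\small
G_k=k\langle g^{[k]},z^{[k]}-z^*\rangle,\qquad V_k=\tfrac12\|\zeta^{[k]}-z^*\|_H^2,
\end{equation*}
so that $G_0=0$ and $V_0=C$. Apply \eqref{eq:identity} to the sequences $g^{[k]}$ and $z^{[k]}-z^*$. Its last term is zero for $k=1$, and nonnegative for $k\ge2$ because $F$ is monotone. With \eqref{eq:t} and \eqref{eq:dlambda}, we obtain
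\begin{equation*}\small
\begin{split}
G_k-G_{k-1}\le{}&-\langle u^{[k]},\xi^{[k]}-x^*\rangle_S-\langle t^{[k]},\nu^{[k-1]}-\lambda^*\rangle\\
&-\rho\langle t^{[k]},t^{[k]}-Au^{[k]}+\delta e^{[k]}\rangle.
\end{split}
\end{equation*}
Expanding the squares in $V_k$ gives
\begin{equation*}\small
\begin{split}
V_k-V_{k-1}={}&\langle u^{[k]},\xi^{[k]}-x^*\rangle_S-\tfrac12\|u^{[k]}\|_S^2\\
&+\langle t^{[k]},\nu^{[k-1]}-\lambda^*\rangle+\tfrac{\gamma\rho}2\|t^{[k]}\|^2.
\end{split}
\end{equation*}
Adding the two relations, and omitting the superscript $[k]$,
\begin{equation*}\small
\begin{split}
&G_k+V_k-G_{k-1}-V_{k-1}\\
&\quad\le-\frac12\|u\|_S^2-\frac{(2-\gamma)\rho}2\|t\|^2+\rho\langle t,Au-\delta e\rangle\\
&\quad\le-\frac12\|u\|_S^2+\frac\rho{2(2-\gamma)}\|Au-\delta e\|^2\\
&\quad\le-\frac{1-\sigma}2\|u\|_S^2+\frac{\rho\|\delta e\|^2}{2(2-\gamma)(1-\sigma)}.
\end{split}
\end{equation*}
The second inequality maximizes over $t$. The third uses $\|a-c\|^2\le\|a\|^2/\sigma+\|c\|^2/(1-\sigma)$ and \eqref{eq:Abound}. Now set
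\begin{equation*}\small
U_K=\sum_{k=1}^K\|u^{[k]}\|_S^2,\qquad W_K=\frac{2\rho m\sum_{k=1}^K\Delta_k^2}{(2-\gamma)(1-\sigma)}.
\end{equation*}
By Lemma~\ref{lem:coder}, $\sum_{k=1}^K\|\delta e^{[k]}\|^2\le4m\sum_{k=1}^K\Delta_k^2$. Summing over $k$ therefore gives
\begin{equation}\label{eq:lyap}\small
G_K+V_K+\frac{1-\sigma}2U_K\le C+W_K.
\end{equation}

\textbf{Step 3: absorbing the quantization errors.}
By \eqref{eq:d3} and \eqref{eq:Abound},
\begin{equation*}\small
a_k\le\sqrt{N(2-\gamma)/\rho}\,\big(3\|u^{[k-1]}\|_S+\|u^{[k-2]}\|_S\big).
\end{equation*}
Minkowski's inequality gives $\sum_{k=2}^Ka_k^2\le16N(2-\gamma)U_K/\rho$. Inserting this in \eqref{eq:coder},
\begin{equation}\label{eq:W}\small
W_K\le\frac89E+\frac{512N\,U_K}{3(1-\sigma)(L-26)^2}\le E+\frac{1-\sigma}4U_K,
\end{equation}
where we used \eqref{eq:L} and $512/(3\cdot27^2)<1/4$. Together with \eqref{eq:lyap}, this proves
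\begin{equation}\label{eq:master}\small
G_K+V_K+\frac{1-\sigma}4U_K\le C+E,\qquad K\ge1.
\end{equation}

\textbf{Step 4: proof of (i).}
We have $v^{[K]}-A^\top\lambda^{[K]}\in\partial f(x^{[K]})$ and $A(x^{[K]}-x^*)=d^{[K]}$. Hence
\begin{equation*}\small
f(x^{[K]})-f(x^*)\le\langle v^{[K]},x^{[K]}-x^*\rangle-\langle\lambda^{[K]},d^{[K]}\rangle.
\end{equation*}
Adding $\langle\lambda^*,d^{[K]}\rangle$ and using the saddle point property,
\begin{equation}\label{eq:G}\small
0\le\mathcal L(x^{[K]},\lambda^*)-\mathcal L(x^*,\lambda^*)\le G_K/K.
\end{equation}
Thus each term on the left of \eqref{eq:master} lies in $[0,C+E]$, and \eqref{eq:gap} follows. By \eqref{eq:g} and the triangle inequality,
\begin{equation}\label{eq:gbound}\small
\begin{split}
K\|g^{[K]}\|_{H^{-1}}&=\|z^{[0]}-\zeta^{[K]}\|_H\\
&\le\sqrt{2C}+\sqrt{2V_K}\le\sqrt{8(C+E)},
\end{split}
\end{equation}
which proves \eqref{eq:kkt}.

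\textbf{Step 5: proof of (iii).}
By \eqref{eq:W} and \eqref{eq:master}, $W_K\le C+2E$. Since $W_K\ge\frac23E\Delta_K^2/\Delta^2$,
\begin{equation}\label{eq:level}\small
\Delta_K\le\Delta\sqrt{3(1+C/E)}.
\end{equation}
Iteration $k\ge2$ makes one call to \OpSum{} and exactly $2+\log_2(\Delta_k/\Delta_{k-1})$ calls to \OpOr. Including the initialization, there are $J+K-1$ calls to \OpSum{} and $J+2K-1+\log_2(\Delta_K/\Delta)$ calls to \OpOr. Now apply \eqref{eq:level}.

\textbf{Step 6: proof of (ii).}
Let $\bar\zeta^{[k]}=\frac1k\sum_{l=1}^k\zeta^{[l]}$. Its primal part is $x^{[k]}$, and its dual part is $\bar\nu^{[k]}=\lambda^{[0]}+\frac{\gamma\rho}k\sum_{l=1}^kld^{[l]}$. By \eqref{eq:signal},
\begin{equation*}\small
\begin{split}
\lambda^{[k]}-\bar\nu^{[k]}&=\rho\big(Ay^{[k]}-b-\gamma d^{[k]}+e^{[k]}/k\big)\\
&=\rho\big((1-\gamma)d^{[k]}+AS^{-1}v^{[k]}+e^{[k]}/k\big).
\end{split}
\end{equation*}
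Using \eqref{eq:Abound}, the Cauchy--Schwarz inequality and $(1-\gamma)^2+\gamma(2-\gamma)=1$, we get
\begin{equation}\label{eq:close}\small
\|z^{[k]}-\bar\zeta^{[k]}\|_H\le\frac1\gamma\Big(\|g^{[k]}\|_{H^{-1}}+\sqrt{\gamma\rho m}\,\frac{\Delta_k}k\Big).
\end{equation}
This tends to $0$ by \eqref{eq:gbound} and \eqref{eq:level}. The sequence $\zeta^{[k]}$ is bounded by \eqref{eq:master}, so $z^{[k]}$ is bounded too. Its cluster points lie in $Z^*$, because $g^{[k]}\to0$ and $F$ has closed graph.

The rest adapts the usual argument for Halpern's iteration \citep{wittmann1992}. Take $z^*$ to be the $H$-projection of $z^{[0]}$ onto $Z^*$. By \eqref{eq:g}, the inequality $G_k\ge0$ reads
\begin{equation*}\small
\langle\zeta^{[k]}-z^*,z^{[k]}-z^*\rangle_H\le\langle z^{[0]}-z^*,z^{[k]}-z^*\rangle_H.
\end{equation*}
The projection inequality at the cluster points shows that the upper limit of the right side is at most $0$. By \eqref{eq:close}, the same holds for $\eta_k\coloneqq\langle\zeta^{[k]}-z^*,\bar\zeta^{[k]}-z^*\rangle_H$. The partial sums $h^{[k]}=\sum_{l=1}^k(\zeta^{[l]}-z^*)$ satisfy
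\begin{equation*}\small
\|h^{[k]}\|_H^2-\|h^{[k-1]}\|_H^2\le2\langle\delta h^{[k]},h^{[k]}\rangle_H=2k\eta_k.
\end{equation*}
Hence $\|\bar\zeta^{[K]}-z^*\|_H^2\le2K^{-2}\sum_{k=1}^Kk\eta_k$, whose upper limit is at most $0$. Thus $\bar\zeta^{[K]}\to z^*$, and $z^{[K]}\to z^*$ by \eqref{eq:close}.\hfill$\blacksquare$

\section{Proof of Corollary \ref{cor:onebit}}\label{app:onebit}

Theorem~\ref{thm:main} uses the network only through \OpOr{} and \OpSum. In both cases, flooding performs an \OpOr{} in $D$ rounds. Each coordinate of $\sum_iq_i$ has modulus at most $N(L+1)\sqrt m$, so it is determined by its residue modulo $2^B$. Write vectors as $mB$ bits, coordinate by coordinate, with the least significant bit first.

In case (a), a node at depth $h\ge1$ of the inward tree sends bit $l$ of the sum over its subtree in round $D-h+l$. This is possible because it received bit $l$ from its children one round earlier, and it stores the carry. The root knows the sum within $mB+D$ rounds, and the outward tree distributes it within another $mB+D$. In case (b), the nodes announce their bits in turn, which takes $NmB$ floodings of $D$ rounds each.

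By Theorem~\ref{thm:main}(iii), $K$ iterations take at most $\theta(K+\Gamma)$ rounds in either case. After $T\ge2\theta(\Gamma+1)$ rounds, at least $T/\theta-\Gamma-1\ge T/(2\theta)$ iterations are complete. Theorem~\ref{thm:main}(i) gives the claim.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:restart}}\label{app:restart}

Scaling $\rho$ and the $P_i$ by a common factor preserves \eqref{eq:cond}. Hence Appendix~\ref{app:main} applies to every epoch with the same $L$. Let $C_j$ and $E_j$ be the constants \eqref{eq:CE} of epoch $j$.

\textbf{Proof of (i).}
Here $E_j=8^{-j}E$. Define $r_j\ge0$ by
\begin{equation*}\small
r_j^2=2^{j+1}C_j=4^j\|x_{(j)}-x^*\|_S^2+\frac1{\gamma\rho}\|\lambda_{(j)}-\lambda^*\|^2.
\end{equation*}
Strong convexity gives $\mathcal L(x,\lambda^*)-\mathcal L(x^*,\lambda^*)\ge\frac\mu2\|x-x^*\|_S^2$. Multiply \eqref{eq:master} by $2^{j+1}$, and use \eqref{eq:G} and $2^j\mu K_j\ge4^{j+1}$. This yields
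\begin{equation*}\small
4^{j+1}\|x_{(j+1)}-x^*\|_S^2+\frac{\|\nu^{[K_j]}-\lambda^*\|^2}{\gamma\rho}\le r_j^2+\frac{2E}{4^j}.
\end{equation*}
Since $\gamma(2-\gamma)\le1$, we have $E\ge3\gamma\rho m\Delta^2$. So \eqref{eq:ruleA} gives
\begin{equation*}\small
\frac{\|\lambda_{(j+1)}-\nu^{[K_j]}\|}{\sqrt{\gamma\rho}}\le2^{-j}\sqrt{\gamma\rho m}\,\Delta\le2^{-j}\sqrt{E/3}.
\end{equation*}
As $\sqrt2+1/\sqrt3<2$, the triangle inequality yields $r_{j+1}\le r_j+2^{1-j}\sqrt E$. Therefore $r_j\le r-2^{2-j}\sqrt E$, and $2^{j+1}(C_j+E_j)\le r^2$ for all $j$. Theorem~\ref{thm:main}(i), applied with penalty $2^j\rho$, now gives
\begin{equation*}\small
\begin{split}
\mathcal L(x_{(j+1)},\lambda^*)-\mathcal L(x^*,\lambda^*)&\le\frac{r^2}{2^{j+1}K_j}\le\frac{\mu r^2}{8\cdot4^j},\\
\sqrt{\gamma\rho}\,\|Ax_{(j+1)}-b\|&\le\frac{2r}{2^jK_j}\le\frac{\mu r}{2\cdot4^j}.
\end{split}
\end{equation*}
Let $j$ be the last completed epoch. Since $K_l\le5\cdot2^l/\mu$, we have $K\le\sum_{l\le j+1}K_l\le20\cdot2^j/\mu$. The two stated bounds follow.

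The $x_{(j)}$ are bounded, so both uses of \OpLong{} in epoch $j$ have $\mathcal O(j+1)$ digits. Also $\log(1+C_j/E_j)=\mathcal O(j+1)$. There are $\mathcal O(\log K)$ epochs, so Theorem~\ref{thm:main}(iii) gives the number of calls.

\textbf{Proof of (ii).}
Below, $c$ denotes constants that depend only on $N,m,\gamma,\sigma$. We have $E_j=3\epsilon_j^2/(\gamma(2-\gamma)(1-\sigma))$ and
\begin{equation*}\small
\|g^{[k]}\|_{H^{-1}}^2=\|y^{[k]}-x^{[k]}\|_S^2+\gamma\rho\|d^{[k]}\|^2.
\end{equation*}
Rounding changes the vector sum in \eqref{eq:ruleB} by at most $N\sqrt m$ in norm, and lowers the scalar sum by at most $N$. So if \eqref{eq:ruleB} holds, the two terms above are at most $2\epsilon_j^2$ and $9\epsilon_j^2$, and
\begin{equation}\label{eq:pass}\small
\mathcal R(z_{(j+1)})\le\|g^{[k]}\|_{H^{-1}}\le4\epsilon_j.
\end{equation}
Conversely, $\|g^{[k]}\|_{H^{-1}}\le\epsilon_j$ implies the last two conditions of \eqref{eq:ruleB}.

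Put $M_j=1+\dist_H(z_{(j)},Z^*)/\epsilon_j$, and evaluate $C_j$ at the saddle point nearest to $z_{(j)}$. By \eqref{eq:gbound} and \eqref{eq:level}, throughout epoch $j$,
\begin{equation}\label{eq:epoch}\small
k\|g^{[k]}\|_{H^{-1}}\le cM_j\epsilon_j,\qquad\Delta_k\le cM_j\Delta_{(j)}.
\end{equation}
The epoch therefore ends within $cM_j$ iterations.

We next count the calls. The sum of the vectors $\lfloor\phi_i^{[0]}/\Delta_{(j)}\rfloor$ is known from the initialization of the epoch. For the vector sum in \eqref{eq:ruleB}, the nodes apply \OpLong{} to the differences $\lfloor\phi_i^{[k]}/\Delta_{(j)}\rfloor-\lfloor\phi_i^{[0]}/\Delta_{(j)}\rfloor$. Since $x^{[k]}$ is the average of $\xi^{[1]},\dots,\xi^{[k]}$, \eqref{eq:gbound} gives $\|x^{[k]}-x^{[0]}\|_S\le cM_j\epsilon_j$. By \eqref{eq:Abound}, the differences have entries of modulus at most $cM_j$. The scalar sum is also computed by \OpLong, and its terms are at most $cM_j^2$ by \eqref{eq:epoch}. There are at most $c\log(2M_j)$ tests, so together they take at most $c\log^2(2M_j)\le cM_j$ calls.

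The initial \OpLong{} of epoch $j+1$ is replaced by one \OpSum. Indeed, the sum of the $\lfloor\phi_i^{[k]}/\Delta_{(j)}\rfloor$ is known from the last test, and
\begin{equation*}\small
\lfloor\phi_i^{[k]}/\Delta_{(j+1)}\rfloor-2\lfloor\phi_i^{[k]}/\Delta_{(j)}\rfloor\in\{0,1\}^m\subset\mathcal Q.
\end{equation*}
With the count in Step~5 of Appendix~\ref{app:main}, epoch $j$ takes at most $cM_j$ calls, apart from the first \OpLong{} of epoch~$0$.

Finally, fix the saddle point $z^*$ that defines $C$. By \eqref{eq:master}, every $\zeta^{[l]}$ of epoch $j$, and hence $\bar\zeta^{[k]}$, lies within distance $\|z_{(j)}-z^*\|_H+\sqrt{2E_j}$ of $z^*$. By \eqref{eq:close}, \eqref{eq:pass} and the first condition of \eqref{eq:ruleB},
\begin{equation*}\small
\|z_{(j+1)}-z^*\|_H\le\|z_{(j)}-z^*\|_H+\sqrt{2E_j}+5\epsilon_j/\gamma.
\end{equation*}
Thus $\|z_{(j)}-z^*\|_H\le\sqrt{2C}+c\epsilon_0$ and $M_j\le c(\sqrt C+\epsilon_0)/\epsilon_j$ for all $j$.

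Let $j^*$ be the first index with $4\epsilon_{j^*}\le\epsilon$. Then $\epsilon_{j^*}>\epsilon/8$, and $\mathcal R(z_{(j^*+1)})\le\epsilon$ by \eqref{eq:pass}. The total cost is at most $c\sum_{j\le j^*}M_j\le c(\sqrt C+\epsilon_0)/\epsilon$. Under \eqref{eq:eb}, inequality \eqref{eq:pass} gives $M_j\le1+8\kappa$ for $j\ge1$. Since $M_0\le1+\sqrt{2C}/\epsilon_0$ and $j^*\le\log_2(8\epsilon_0/\epsilon)$, the second bound follows.\hfill$\blacksquare$

\end{document}
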